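# The Exact Pareto Frontier of Regret Minimization and Best Arm Identification at Exponentially Small Failure Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the failure probability of a bandit algorithm for best arm identification (BAI) decays exponentially in the horizon, then its regret grows linearly. We determine the smallest possible slope. For $L$ sub-Gaussian items with a known lower bound on the optimality gaps, we compute the optimal worst-case regret per step for every error exponent up to that of uniform sampling. This is the entire Pareto frontier when $L=2$, and covers more than half of the attainable exponents when $L\ge3$. With two items, the optimal exponent can be attained while giving the inferior item $6.744\ldots\%$ of the pulls, and no smaller share suffices. For every $L$, the exponent of uniform sampling can be attained with less than one eighth of the pulls on suboptimal items. The usual change-of-measure bound is not tight at any of these exponents. The frontier is instead determined by the risk that an item recovers shortly before the horizon.

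## 1 Introduction

A hospital has $T$ patients on whom to compare $L$ treatments. Its regulator is satisfied with the *balanced trial*, which gives each treatment to $T/L$ patients and selects the one with the best average outcome. If the best treatment leads by at least a clinically relevant margin $\underline\Delta$, this trial fails with exponentially small probability. However, it gives an inferior treatment to a fraction $1-1/L$ of the patients. The hospital can neither extend the trial nor weaken the exponent in its guarantee. How many patients must still receive an inferior treatment?

Zhong, Cheung and Tan (2023) studied the trade-off between regret minimization (RM) and BAI with a fixed horizon. They showed that a failure probability of $e^{-\phi_T}$ costs a worst-case regret of order $\phi_TL/\underline\Delta$. When $\phi_T$ is proportional to $T$ this regret is linear, and they regard the bound as vacuous. The hospital's question lies in exactly this regime and concerns the constant, on which their upper and lower bounds differ by a factor of about $400$.

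**Main contributions.** We determine this constant.

1. We design Guarded-Commit$(c)$, which attains any error exponent up to that of the balanced trial, and we compute its regret (Theorems 4.1 and 4.2).
2. We prove a matching lower bound (Theorem 5.1), which gives the exact frontier (Corollary 5.3). For two items, one algorithm is optimal on all Gaussian instances of variance $\sigma^2$ simultaneously.
3. We show that no tuning of BoBW-lil'UCB$(\gamma)$, the algorithm of Zhong et al., solves the hospital's problem optimally (Proposition 3.1).

**Novelty.** To our knowledge, this is the first exact trade-off between regret and fixed-budget BAI at a positive error exponent. Stationary changes of measure cannot produce it (Proposition 5.4). Our lower bound lets the rewards change late in the run, so that the data become equally plausible under two instances with different optimal items. Our upper bound shows that the algorithm can find out *which* item is recovering at no cost in the exponent.

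**Literature review.** The conflict between RM and BAI was identified by Bubeck et al. (2009). Degenne et al. (2019) quantified it with a fixed confidence, and Zhong et al. (2023) with a fixed budget. Nouli et al. (2026) study BAI under a budget on realized regret relative to a baseline.

Sharp results are available when the agent may choose when to stop. Robbins and Siegmund (1974) and Louis (1975) reduced the number of inferior treatments in sequential tests of two Gaussian means, and the information measure $mn/(m+n)$ that we use is central to their work. Chan and Lai (2006), Qin and Russo (2024) and Yang et al. (2024) treat many items. Qin and Russo point out the absence of a sharp theory for a predetermined stopping time. Even for BAI alone, instance-wise optimal exponents face known obstacles (Degenne, 2023; Goldberger, 2026). Like Zhong et al., we require a uniform guarantee over instances with a minimal gap, which is the indifference-zone formulation of Bechhofer (1954).

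Several of our ingredients have precedents. Abandoning an item that is unlikely to catch up is the idea of curtailment (Bechhofer and Kulkarni, 1982; Lan et al., 1982). Searching by the largest cumulative sum appears in anomaly detection (Cohen and Zhao, 2015). Komiyama et al. (2022) use time-varying empirical distributions in lower bounds for fixed-budget BAI.

## 2 Problem Setup

There are $L\ge2$ items. Item $i$ yields i.i.d. $\sigma$-sub-Gaussian rewards with mean $w_i$, independently of the other items. Its gap is $\Delta_i=\max_jw_j-w_i$. Let $\mathcal B$ be the set of instances with a unique optimal item in which every other item has gap at least $\underline\Delta$.

An algorithm $\pi$ knows $T$ and $\underline\Delta$, and may be randomized. It pulls items $i_1,\dots,i_T$ and outputs an item $i_{\rm out}$. Let $N_{i,t}$ be the number of pulls of item $i$ in the first $t$ steps. The pseudo-regret is $R_T=\sum_i\Delta_i\,\mathbb EN_{i,T}$, and the failure probability $e_T$ is the probability that $i_{\rm out}$ is not optimal. All parameters are fixed as $T\to\infty$.

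Put $\kappa=\underline\Delta^2/(2\sigma^2)$. For $c>0$, we call $\pi$ **$c$-reliable** if
$$\sup_{\mathcal I\in\mathcal B}e_T(\pi,\mathcal I)\le\exp\big(-\kappa cT+o(T)\big).$$
The balanced trial is $c$-reliable exactly when $c\le1/(2L)$. The **Pareto frontier** is
$$\rho_L(c)=\inf_{\pi\ c\text{-reliable}}\ \sup_{\mathcal I\in\mathcal B}\ \limsup_{T\to\infty}\frac{R_T(\pi,\mathcal I)}{T\underline\Delta}.$$

By rescaling the rewards, **we assume $\underline\Delta=1$ from now on**, so that $\kappa=1/(2\sigma^2)$. For $d\ge1$, let $\mathcal I_d$ be the Gaussian instance with variance $\sigma^2$, $w_1=0$, and $w_j=-d$ for $j\ne1$. On $\mathcal I_1$, the ratio $R_T/T$ is the expected share of suboptimal pulls.

Write $h(m,n)=mn/(m+n)$. For $0\le x<k\le1/L$, define
$$\Psi_d(k,x)=k\Big(1-\frac{k}{1-(L-2)x}\Big)+\frac{d^2kx}{k-x}.$$
Our hardness quantity is
$$\alpha_L(c,d)=\inf\big\{x\in(0,1/L]:\ \Psi_d(k,x)\ge c\ \text{ for all }k\in(x,1/L]\big\}.$$
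For $L=2$, solving the inequality for $1/x$ gives
$$\frac1{\alpha_2(c,d)}=\inf_{0<k\le1/2,\ k(1-k)<c}\Big\{\frac1k+\frac{d^2}{c-k(1-k)}\Big\}.\tag{2.1}$$
The right side is finite and concave in $d^2>0$, so $\alpha_2(c,\cdot)$ is positive and continuous.

## 3 Discussion on Existing Algorithms

BoBW-lil'UCB$(\gamma)$ pulls each item once, then always pulls the item with the largest sum of empirical mean and confidence radius. It outputs the empirically best item. The radius after $n$ pulls is
$$C(n)=5\sigma(1+\sqrt\varepsilon)\sqrt{\frac{2(1+\varepsilon)}n\log\frac{\log(\beta+(1+\varepsilon)n)}\gamma}.$$

**Proposition 3.1.** *Fix $\varepsilon$ and $\beta$, and let $\gamma$ depend on $T$ in any way. If BoBW-lil'UCB$(\gamma)$ is $c$-reliable, then on $\mathcal I_1$ it has $\liminf R_T/T\ge(L-1)x_0$, where $x_0\in(0,1/L)$ solves*
$$x_0^{-1/2}-(1-(L-1)x_0)^{-1/2}=c^{-1/2}.$$

The lower bound of Zhong et al. (2023, Section 5) for bounded variances is proved with Gaussian instances. It therefore applies to $\mathcal B$, and gives $\rho_L(c)\ge(L-1)c/4$. Table 3.1 evaluates these formulas and ours.

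**Table 3.1.** Limiting percentage of suboptimal pulls on $\mathcal I_1$ at $c=1/(2L)$, rounded.

| Algorithm or bound | $L=2$ | $L=3$ | $L=10$ | $L\to\infty$ |
|---|---|---|---|---|
| Balanced trial | 50 | 66.67 | 90 | 100 |
| BoBW-lil'UCB$(\gamma)$, any reliable tuning: at least | 10.69 | 15.96 | 28.17 | 50 |
| **Guarded-Commit (Theorem 4.1)** | **6.74** | **8.76** | **11.41** | **12.5** |
| **Lower bound (Theorem 5.1)** | **6.74** | **8.76** | **11.41** | **12.5** |
| Lower bound of Zhong et al. | 6.25 | 8.33 | 11.25 | 12.5 |

## 4 The Guarded-Commit Algorithm

Let $0<c\le1/(2L)$. The algorithm uses a *plan* $x(d)$, the share of the horizon allotted to an item with estimated gap $d$. The *default plan* is $x(d)=\alpha_L(c,1)/d$. For $L=2$ we also consider the *refined plan* $x(d)=\alpha_2(c,d)$. Define
$$F(v;m,n,\tau,d)=m(1-v)^2+n(v+d)^2+\frac{(v\tau-nd)_+^2}{\tau},\qquad G(m,n,\tau,d)=\min_{v\in[0,1]}F(v;m,n,\tau,d),$$
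where the last term of $F$ is $0$ if $\tau=0$.

**Algorithm 1: Guarded-Commit$(c)$**

1. *Pilot.* Pull each item $\lceil\sqrt T\rceil$ times. Call the empirically best item $a$ the *favourite* and the others *challengers*. Let $\tilde d_j$ be the larger of $1$ and the empirical gap of challenger $j$. Let $T'$ be the largest multiple of $2L(L-1)$ not exceeding the number of remaining steps, and pull $a$ until $T'$ steps remain. Discard all rewards and counts. Set $\phi=(c-T^{-1/8})T'$.

2. *Plan.* Pull each challenger $j$ exactly $n_j=\max\{1,\lfloor x(\tilde d_j)T'\rfloor\}$ times, and let $\hat g_j$ be the mean of these rewards. Let $\theta_m$ denote the mean of the first $m$ rewards of $a$, and put
$$\hat d_{j,m}=\theta_m-\hat g_j,\qquad\tau_m=T'-\textstyle\sum_jn_j-m-1.$$
A count $m\ge T'/2$ with $\tau_m\ge0$ is *certified* if every challenger $j$ satisfies
$$\hat d_{j,m}\ge0.99,\qquad G(m,n_j,\tau_m,\hat d_{j,m})\ge\phi,\qquad G(m+\tau_m,n_j,0,\hat d_{j,m})\ge\phi.\tag{4.1}$$

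3. *First check.* Pull $a$ until its count is $m=T'/L$. Check that $\hat d_{j,m}\ge0$ and $h(m,n_j)(1+\hat d_{j,m})^2\ge3\phi/4$ for all $j$. If this fails, bring every challenger to $T'/L$ pulls, output the empirically best item, and stop.

4. *Second check.* Pull $a$ until its count is $T'/2$. If this count is not certified, bring every challenger to $T'/(2(L-1))$ pulls. In that case, let $J$ be the challenger whose *new* rewards have the largest mean, output whichever of $a$ and $J$ has the larger overall mean, and stop.

5. *Commit.* Pull $a$ as long as steps remain and its current count is certified. Let $m+1$ be its final count. Then $m$ is certified and $\tau_m$ steps remain.

6. *Search.* Set $S_j=0$ for each challenger. At each remaining step, pull a challenger with the largest $S_j$, and add its reward minus $\theta_m$ to $S_j$. At the end, output a challenger with $S_j\ge n_j\hat d_{j,m}$ if there is one, and $a$ otherwise.

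**Design of algorithm.** Suppose that challenger $j$ is in fact optimal with mean $\theta_m+v$, and that $a$ has mean $\theta_m+v-1$. The first two terms of $F$ measure how unlikely the observed data are. The third measures how unlikely it is that $j$, given all remaining pulls, fails to make up its deficit $n_j\hat d_{j,m}$. So the algorithm exploits $a$ only while a mistake can still be repaired in time. It does not need to know $\sigma$.

**Analysis for RM.**

**Theorem 4.1.** *For either plan and every instance in $\mathcal B$, Guarded-Commit$(c)$ satisfies*
$$\lim_{T\to\infty}\frac{R_T}T=\sum_{j:\Delta_j>0}\Delta_j\,x(\Delta_j).$$
*For the default plan this equals $(L-1)\alpha_L(c,1)$.*

**Analysis for BAI.**

**Theorem 4.2.** *For either plan and all $T$ larger than a constant depending only on $L$ and $c$,*
$$\sup_{\mathcal I\in\mathcal B}e_T\le4Le^{2\kappa}\,T^{2L}e^{-\kappa\phi}.$$
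*In particular, Guarded-Commit$(c)$ is $c$-reliable.*

**Further observation.** The certificate (4.1) reserves the same $\tau_m$ steps for all $L-1$ challengers. The main work in Theorem 4.2 is to justify this. The search can spend many steps on the wrong challengers only through a further large deviation, whose cost compensates for the lost steps.

## 5 Pareto Frontier of RM and BAI

**Theorem 5.1.** *Let $c>0$ and $d\ge1$, and let $\pi$ be $c$-reliable. On $\mathcal I_d$, for every $0<x<\alpha_L(c,d)$,*
$$\Pr\Big(\min_{j\ne1}N_{j,T}\le xT\Big)\to0.$$
*Consequently $\liminf R_T(\pi,\mathcal I_d)/T\ge(L-1)\,d\,\alpha_L(c,d)$.*

The proof explains the form of $\Psi_d$. At some moment, an item with $xT$ pulls can reach at most $kT$ pulls by the horizon. From then on, its rewards may be just high enough to tie with the leader. The second term of $\Psi_d$ is the cost of this change in behaviour. The first is the cost of a tie between two items whose means differ by $1$.

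**Proposition 5.2.** *If a $c$-reliable algorithm exists, then $c\le1/4$ when $L=2$, and $c\le(L-2)/(L-1)^2<1/L$ when $L\ge3$.*

The case $L=2$ is known (Kaufmann et al., 2016).

**Tightness of the upper and lower bounds.** Theorems 4.1, 4.2 and 5.1, together with Lemma B.1(b), give our main result.

**Corollary 5.3.** *For every $L\ge2$ and $0<c\le1/(2L)$,*
$$\boxed{\ \rho_L(c)=(L-1)\,\alpha_L(c,1)\ }$$
*and $\rho_L(c)\le(L-1)/(8L-2)<1/8$. For $L=2$, the refined plan attains the smallest possible regret rate $d\,\alpha_2(c,d)$ on $\mathcal I_d$ for all $d\ge1$ simultaneously.*

By Proposition 5.2, this is the whole frontier for two items. At its BAI-optimal end, (2.1) gives
$$\rho_2(1/4)=\Big(\min_{0<k<1/2}\Big\{\frac1k+\frac4{(1-2k)^2}\Big\}\Big)^{-1}=0.06744\ldots$$

The standard change of measure compares $\mathcal I_1$ with a fixed Gaussian instance in which item $j$ is optimal. Optimized over that instance, it requires the shares of pulls to satisfy $4h(x_1,x_j)\ge c$. For $L=2$ and $c=1/4$ this yields $(2-\sqrt3)/4=0.06698\ldots$ The difference is small, but it is present throughout our range.

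**Proposition 5.4.** *For $0<c\le1/(2L)$ and $x=\alpha_L(c,1)$, we have $4h(1-(L-1)x,\,x)>c$.*

Thus some allocations satisfy all of these stationary constraints and yet cannot be realized by any $c$-reliable algorithm.

## A Conclusion and Further Discussion

For $L\ge3$ and $c>1/(2L)$ we have only the lower bound of Theorem 5.1, and we do not determine the largest attainable $c$. For $L\ge3$ our optimality statement is about worst-case regret, and the instance-wise optimum remains open. Reliability is also a worst-case notion: we do not claim the larger exponents that the balanced trial has on easier instances. Finally, our results concern $T\to\infty$, and we have not optimized the lower-order terms.

## B Useful Facts

### B.1 Concentration

If $X$ is $\sigma$-sub-Gaussian with mean $y$, then for all real $\lambda$,
$$\kappa^{-1}\log\mathbb Ee^{\kappa\lambda X}\le\lambda y+\lambda^2/4=(y+\lambda/2)^2-y^2.\tag{B.1}$$
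Let $D$ be the difference of two independent empirical means of $m$ and $n$ rewards. The Chernoff bound gives
$$\Pr(D-\mathbb ED\ge z)\le e^{-\kappa h(m,n)z^2}\qquad(z\ge0).\tag{B.2}$$
If $Z$ is centered and $\sigma$-sub-Gaussian, $\xi$ is an independent standard Gaussian, and $0\le s<1$, then
$$\mathbb Ee^{s\kappa Z^2}=\mathbb Ee^{\sqrt{2s\kappa}\,Z\xi}\le\mathbb Ee^{s\xi^2/2}=(1-s)^{-1/2}.\tag{B.3}$$

### B.2 The hardness quantity

We use two elementary identities. The first is
$$\min_{v\in\mathbb R}\{m(1-v)^2+n(v+d)^2\}=h(m,n)(1+d)^2,\quad\text{attained at }v=1-\frac{n(1+d)}{m+n}.\tag{B.4}$$
For the second, let $\tau>0$, $k=x+\tau$ and $m=1-(L-1)x-\tau>0$. Expanding the squares,
$$m(1-v)^2+x(v+d)^2+\frac{(v\tau-xd)^2}\tau=m(1-v)^2+kv^2+\frac{d^2kx}\tau.\tag{B.5}$$
The minimum of (B.5) over $v\in\mathbb R$ is $h(m,k)+d^2kx/\tau$, which equals $\Psi_d(k,x)$ when $k\le1/L$.

**Lemma B.1.** *(a) For $d\ge1$ and $k\le1/L$, the function $\Psi_d(k,\cdot)$ is increasing on $[0,k)$.*

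*For (b) and (c), let $0<c\le1/(2L)$.*

*(b) We have $c/4\le\alpha_L(c,1)\le c/(4-2c)\le1/(8L-2)$. Both plans satisfy $x(d)\le1/(8L-2)$ for $d\ge1$.*

*(c) Take either plan and any numbers $d_j\ge1$, one for each challenger, and put $x_j=x(d_j)$. If $m\ge1/2$, $\tau\ge0$ and $m+\tau=1-\sum_ix_i$, then $G(m,x_j,\tau,d_j)\ge c$ for all $j$.*

*Proof.* (a) Since $1-(L-2)x\ge L(k-x)$,
$$\partial_x\Psi_d=\frac{d^2k^2}{(k-x)^2}-\frac{(L-2)k^2}{(1-(L-2)x)^2}>0.$$

(b) If $0<x<c/4$, then $\Psi_1(2x,x)<4x<c$, which gives the lower bound. Now let $x=c/(4-2c)\le1/(8L-2)$ and $k\in(x,1/L]$. Then $m=1-(L-2)x-k\ge1/2$. Dropping the third term on the left of (B.5) and using (B.4) gives $\Psi_1(k,x)\ge4h(1/2,x)=c$. The last claim follows because $\Psi_d$ increases with $d$.

(c) First suppose that all $d_j$ equal $d$ and all $x_j$ equal $x=\alpha_L(c,d)$, where $d=1$ or $L=2$. By continuity, $\Psi_d(k,x)\ge c$ for all $k\in(x,1/L]$. Fix $v\in[0,1]$ and regard $F$ as a function of $\tau$, with $m=1-(L-1)x-\tau$ and $k=x+\tau$. It is nonincreasing as long as $v\tau\le xd$. So it suffices to treat two cases.

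- Suppose $v\tau\ge xd$. Then $F$ equals (B.5). If $k\le1/L$, then $F\ge\Psi_d(k,x)\ge c$. Otherwise $F\ge h(1/2,1/L)=1/(L+2)\ge c$.
- Suppose $v\tau<xd$ and $m=1/2$. Then $x(v+d)^2\ge kv^2$ and $k=1/2-(L-2)x\ge1/L$. Again $F\ge h(1/2,1/L)\ge c$.

This settles the refined plan. For the default plan, write $\alpha=\alpha_L(c,1)$. Since $(v+d)^2/d\ge(v+1)^2$ for $0\le v\le1\le d$, we have $G(m,\alpha/d,\tau,d)\ge G(m,\alpha,\tau,1)$. Moreover, $G$ is nondecreasing in $m$ and in $\tau$, and $m+\tau\ge1-(L-1)\alpha>1/2$. We can therefore decrease $m$ and $\tau$, keeping $m\ge1/2$ and $\tau\ge0$, until we reach the case already treated. ∎

### B.3 Change of measure

**Lemma B.2.** *Let $\pi$ be $c$-reliable and $0<c'<c$. There is $\epsilon>0$ such that the following holds for all large $T$. Let $\mathcal I\in\mathcal B$ be any Gaussian instance with variance $\sigma^2$ and means $w_i$. Let $Q$ be the law of the run when item $i$ has law $\mathcal N(q_{i,t},\sigma^2)$ at step $t$, for any numbers $q_{i,t}$. Put $V=\sum_t(q_{i_t,t}-w_{i_t})^2$. Then*
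$$Q\big(i_{\rm out}\text{ is not optimal in }\mathcal I,\ V\le c'T\big)\le e^{-\epsilon T}.$$

*Proof.* We have $\log(dQ/d\mathbb P_{\mathcal I})=\kappa V+Z$. Here $Z=2\kappa\sum_t(q_{i_t,t}-w_{i_t})\xi_t$, and $\xi_t$ is the $t$-th reward minus $q_{i_t,t}$. Successive conditioning gives $\mathbb E_Qe^{sZ-s^2\kappa V}=1$ for all $s$. Take $\delta=(c-c')/2$ and $s=\delta/(2c')$. Markov's inequality gives
$$Q(Z>\kappa\delta T,\ V\le c'T)\le e^{-\kappa\delta^2T/(4c')}.$$
On the rest of the event, the likelihood ratio is at most $e^{\kappa(c-\delta)T}$. That part therefore has $Q$-probability at most $e^{\kappa(c-\delta)T}\sup_{\mathcal B}e_T\le e^{-\kappa\delta T+o(T)}$. ∎

## C Analysis of Guarded-Commit

We take all rewards to be drawn in advance. Each item has three independent sequences: one for the pilot, one for lines 2–5, and one for the search.

### C.1 Proof of Theorem 4.1

**Step 1: Concentration.** Both plans are positive and continuous. By (B.2) and a union bound, the following hold with probability $1-o(1)$: the favourite is optimal, each $n_j$ is of order $T$, and
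$$|\tilde d_j-\Delta_j|\le T^{-1/5},\qquad|\hat d_{j,m}-\Delta_j|\le T^{-1/5}\quad\text{for all }j\text{ and }T'/L\le m\le T'.$$
We work on this event and write $x_j=x(\tilde d_j)$.

**Step 2: All checks succeed.** Lemma B.1(c) with $\tau=0$ and $v=1$ gives $x_j(1+\tilde d_j)^2\ge c$. By Lemma B.1(b), $h(1/L,x_j)=x_j/(1+Lx_j)\ge7x_j/8$. Hence the first check succeeds for large $T$.

The function $G$ is homogeneous of degree one in $(m,n,\tau)$. It is Lipschitz on bounded sets of nonnegative arguments, because for $v\in[0,1]$ the partial derivatives of $(v\tau-b)_+^2/\tau$ in $\tau$ and $b\ge0$ are at most $2$ in absolute value. After we divide the counts by $T'$, both arguments of $G$ in (4.1) lie within $O(T^{-1/5})$ of points covered by Lemma B.1(c) with $d_j=\tilde d_j$. Both values are therefore at least $(c-O(T^{-1/5}))T'\ge\phi$, uniformly in $m$. Also $\hat d_{j,m}\ge0.99$. So every count $m\ge T'/2$ with $\tau_m\ge0$ is certified.

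**Step 3: Conclusion.** On this event, challenger $j$ is pulled $x(\Delta_j)T+o(T)$ times. The complement contributes $o(T)$ to the regret. ∎

### C.2 The search

By Lemma B.1(b), when $T$ is large in terms of $L$ and $c$, every certified count $m$ satisfies, with $\tau=\tau_m$,
$$0<\phi\le\frac{T'}{2L},\qquad\tau\le\frac{T'}2\le m,\qquad m+\tau\ge\frac{7T'}8,\qquad\frac{n_j}{m+n_j}\le\frac1{4L}.\tag{C.1}$$

**Lemma C.1.** *Condition on the pilot and on the rewards that determine $\theta_m$ and the $\hat g_j$, and suppose that $m$ is certified. Let*
$$\chi=m(\theta_m-w_a)^2+\sum_jn_j(\hat g_j-w_j)^2.$$
*On any instance in $\mathcal B$, the search started from $m$ fails with probability at most $Le^\kappa T^L\min\{1,e^{-\kappa(\phi-\chi)}\}$.*

*Proof.* We may assume $\chi<\phi$. Write $d_j=\hat d_{j,m}$, $b_j=n_jd_j$, $y_j=w_j-\theta_m$ and $A=|w_a-\theta_m|$. Thus $y_j$ is the drift of $S_j$, and $\chi=mA^2+\sum_jn_j(y_j+d_j)^2$. By (C.1), $A<1$.

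Fix a challenger $j$ such that the optimal item is $a$ or $j$, and drop the subscript from $n_j,d_j,b_j,y_j$. Since $|w_j-w_a|\ge1$, the drift $y$ has the sign of $w_j-w_a$, and $v:=|y|\ge1-A$. Let $E_j$ be the event that the search ends with $S_j<b$ if $y>0$, or with $S_j\ge b$ if $y<0$. Steps 1–4 bound $\Pr(E_j)$.

**Step 1: Consequences of the certificate.** Every challenger $i$ satisfies
$$\phi\le h(m+\tau,n_i)(1+d_i)^2\le n_i(1+d_i)^2.\tag{C.2}$$
Indeed, the relevant minimizer in (B.4) is at most $1$. If it is nonnegative, the last condition in (4.1) applies. Otherwise the minimum exceeds $m+\tau>\phi$.

Define $u=\phi-mA^2-n(v+d)^2$. Evaluating $F$ at $1-A$ in the second condition of (4.1), and using $v\ge1-A$, gives
$$u\le(v\tau-b)_+^2/\tau.\tag{C.3}$$
Similarly, (B.4) gives $u\le\phi-h(m,n)(1+d)^2$. With $\zeta=n/(m+n)$, we have $h(m,n)=h(m+\tau,n)\big(1-\zeta\tau/(m+\tau)\big)$. Hence, by (C.2) and (C.1),
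$$u\le\frac{\phi\,\zeta\,\tau}{m+\tau}\le\min\Big\{\frac\phi{8L},\ \frac\tau{7L^2}\Big\}.\tag{C.4}$$

Suppose $u>0$. Then $mA^2+n(v+d)^2<n(1+d)^2$ by (C.2), so $v<1$. Substituting $v\ge1-A$ in the same inequality gives $A<2\zeta(1+d)$. Also $m\zeta(1+d)^2=h(m,n)(1+d)^2<\phi$, so $A^2<4\zeta\phi/m\le L^{-2}$. Therefore
$$u>0\quad\Longrightarrow\quad v<1\ \text{ and }\ A<1/L.\tag{C.5}$$

**Step 2: Choice of the Chernoff parameter.** Let $v'=v$ if $u\le0$, and $v'=v-\sqrt{u/\tau}$ if $u>0$. In the latter case, (C.3) gives $\tau>0$ and $v'\tau\ge b>0$. Put
$$\eta=v^2-v'^2,\qquad\lambda=2(v'-y).$$
By (C.4) and (C.5), $0\le\eta\le2/(\sqrt7L)<0.76/L$. In both cases,
$$\eta\tau-2(v-v')b=\tau(v-v')^2+2(v-v')(v'\tau-b)\ge u.$$
Since $2(v-y)b=n(v+d)^2-n(y+d)^2$, it follows that
$$\lambda b+\eta\tau\ge2(v-y)b+u=\phi-mA^2-n(y+d)^2\ge\phi-\chi.\tag{C.6}$$

**Step 3: The other challengers drift downwards.** Let $\ell=0$ if $L=2$ or $u\le0$, and $\ell=2/(L-1)$ otherwise. We claim that
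$$(L-2)\ell\le4v'\qquad\text{and}\qquad\ell y_i+\ell^2/4\le-\eta\quad\text{for every challenger }i\ne j.\tag{C.7}$$
This is immediate when $\ell=0$, because then either $\eta=0$ or there is no such $i$. So let $L\ge3$ and $u>0$. By (C.4) and (C.5), $v'\ge1-1/L-1/(\sqrt7L)>1/2$, which proves the first inequality.

If $a$ is optimal, then $y_i\le A-1<-2/3$. If $j$ is optimal, then $y=v$. In that case $\chi<\phi$, (C.4) and (C.2) give
$$n_i(y_i+d_i)^2<u\le\phi/24\le n_i(1+d_i)^2/24.$$
Since $d_i\ge0.99$ implies $d_i\ge0.49(1+d_i)$, and $24^{-1/2}<0.21$, we obtain
$$y_i\le-0.28(1+d_i).\tag{C.8}$$
In both cases $y_i\le-0.55$. With $z=1/(L-1)\le1/2$,
$$\ell y_i+\ell^2/4\le-z(1.1-z)=-\frac{(1+z)(1.1-z)}L\le-\frac{0.9}L\le-\eta.$$

**Step 4: Chernoff bound.** Let $S_i(t)$ be the value of $S_i$ after $t$ search pulls of item $i$, and let $t_i$ be its final number of search pulls. Put $t_i'=(t_i-1)_+$, and let $r$ minimize $S_j(\cdot)$ on $\{0,\dots,t_j\}$.

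A challenger $i\ne j$ is pulled only when $S_i\ge S_j$, so $S_i(t_i')\ge S_j(r)$. This also holds if $t_i=0$, since $S_j(r)\le0$. Furthermore, $\lambda\le0$ if $y>0$, and $\lambda\ge0$ if $y<0$. Hence on $E_j$,
$$X:=\lambda\big(S_j(t_j)-b\big)+\ell\sum_{i\ne a,j}\big(S_i(t_i')-S_j(r)\big)\ge0,\qquad t_j+\sum_{i\ne a,j}t_i'\ge\tau-L.$$

Now treat $r$, $t_j$ and the $t_i'$ as fixed integers satisfying the second inequality and $r\le t_j$. There are at most $T^L$ choices. For each, $X$ is an affine function of independent increments, and we apply (B.1) to each increment.

- Each of the first $r$ increments of $S_j$ has coefficient $\lambda-(L-2)\ell$. By (C.7), it contributes at most $(v'-(L-2)\ell/2)^2-v^2\le-\eta$.
- Each of the next $t_j-r$ increments has coefficient $\lambda$ and contributes at most $v'^2-v^2=-\eta$.
- Each of the first $t_i'$ increments of $S_i$ contributes at most $-\eta$, by (C.7).

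Since $\eta L\le1$, we get $\kappa^{-1}\log\mathbb Ee^{\kappa X}\le-\lambda b-\eta\tau+1$. Markov's inequality, a union bound and (C.6) yield
$$\Pr(E_j)\le e^\kappa T^Le^{-\kappa(\phi-\chi)}.$$

**Step 5: Conclusion.** If $a$ is optimal, the search fails only on $\bigcup_jE_j$, and we are done. If $j$ is optimal, it fails only on $E_j$ or when some other challenger $i$ ends with $S_i\ge b_i$. By (B.1) with parameter $4|y_i|$ and a union bound over $t_i$, the latter event has probability at most $Te^{-4\kappa|y_i|b_i}$. Here $u\ge\phi-\chi>0$, so (C.8) applies. Together with (C.2) and (C.4), it gives
$$4|y_i|b_i\ge4(0.28)(0.49)\,n_i(1+d_i)^2\ge\phi/2\ge u\ge\phi-\chi.$$
Summing over $i$ completes the proof. ∎

### C.3 Proof of Theorem 4.2

Condition on the pilot, so that $a$ and the $n_j$ are fixed. We do not assume that $a$ is optimal.

**Step 1: Failure in line 3.** Some suboptimal item must match or beat the optimal item on their first $T'/L$ rewards. By (B.2), this has probability at most $Le^{-\kappa T'/(2L)}\le Le^{-\kappa\phi}$.

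**Step 2: Failure in line 4.** There are two possibilities. The first is that $a$ and a challenger, one of which is optimal, are ranked wrongly by their overall means. Since $h\big(T'/2,\ T'/(2(L-1))\big)=T'/(2L)$, this has probability at most $Le^{-\kappa\phi}$.

The second is that a challenger $j$ is optimal, the first check succeeds, and $J\ne j$. In this case $\mathbb E\hat d_{j,T'/L}\le-1$, so by (B.2) the first check succeeds with probability at most $e^{-3\kappa\phi/4}$. Each challenger has at least $3T'/(8(L-1))\ge3\phi/4$ new rewards, and these are independent of that check. They give $J\ne j$ with probability at most $Le^{-3\kappa\phi/8}$. The product is at most $Le^{-\kappa\phi}$.

**Step 3: Failure in line 6.** For some $m$, the count $m$ is certified and the search started from $m$ fails. For fixed $m$, the variable $\chi$ is a sum of squares of $L$ independent centered $\sigma$-sub-Gaussian variables. By (B.3) with $s=1-1/T$,
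$$\mathbb E\min\{1,e^{\kappa(\chi-\phi)}\}\le\mathbb Ee^{s\kappa(\chi-\phi)}\le e^\kappa T^{L/2}e^{-\kappa\phi}.$$
Lemma C.1 and a union bound over $m$ bound this failure probability by $Le^{2\kappa}T^{1+3L/2}e^{-\kappa\phi}$. Since $1+3L/2\le2L$, adding the three steps proves the theorem. ∎

## D Analysis of the Pareto Frontier

### D.1 Proof of Theorem 5.1

Since $x<\alpha_L(c,d)$, there are $k\in(x,1/L]$ and $c'<c$ with $\Psi_d(k,x)<c'$. Let $K=\lfloor kT\rfloor$. For large $T$ we have $xT<K$ and, by continuity and Lemma B.1(a),
$$\Psi_d(K/T,n/T)\le c'\quad\text{for all }0\le n\le xT.\tag{D.1}$$

**Step 1: Locate the critical time.** The quantity $T-t+\min_{j\ne1}N_{j,t}$ starts at $T$ and decreases by $0$ or $1$ at each step. If $\min_{j\ne1}N_{j,T}\le xT$, it equals $K$ at some time. Hence, for some $j\ne1$ and some integer $0\le n\le xT$, the event
$$\mathcal A_{j,n}=\Big\{N_{j,t_0}=n=\min_{i\ne1}N_{i,t_0}\Big\},\qquad t_0=T-K+n,$$
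occurs. Fix $j$ and $n$, so that $t_0$ is deterministic. There are $\tau=K-n$ steps after $t_0$. On $\mathcal A_{j,n}$ we have
$$N_{1,t_0}\le M:=T-K-(L-2)n.$$
Since $T\ge LK$, we have $M\ge K$, and so $v:=M/(M+K)\ge1/2$.

**Step 2: Construct instances.** Let $\mathcal I^\pm$ be the Gaussian instances in which item $1$ has mean $\mp(1-v)$, item $j$ has mean $\pm v$, and all other items have mean $-d$. Both belong to $\mathcal B$. Item $j$ is optimal in $\mathcal I^+$, and item $1$ is optimal in $\mathcal I^-$.

Let $Q$ agree with $\mathcal I_d$ up to step $t_0$. After $t_0$, item $j$ has mean $y=nd/\tau$, item $1$ has mean $-y(1-v)/v$, and the other items are unchanged.

**Step 3: Change of measure.** Let $V^\pm$ be the sum in Lemma B.2 for $Q$ and $\mathcal I^\pm$. After $t_0$, a pull of item $j$ adds $(y\mp v)^2$ to $V^\pm$. A pull of item $1$ adds $((1-v)/v)^2(y\mp v)^2$, which is no larger. Pulls of other items never add anything. So on $\mathcal A_{j,n}$, whatever the algorithm does,
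$$\begin{aligned}V^\pm&\le M(1-v)^2+n(d\pm v)^2+\tau(y\mp v)^2\\&=h(M,K)+\frac{d^2nK}{K-n}=T\,\Psi_d(K/T,n/T)\le c'T.\end{aligned}$$
The cross terms cancel because $\tau y=nd$, and the last inequality is (D.1).

**Step 4: Conclusion.** Every output is wrong in $\mathcal I^+$ or in $\mathcal I^-$. By Lemma B.2, $Q(\mathcal A_{j,n})\le2e^{-\epsilon T}$, with $\epsilon$ independent of $j$ and $n$. The event $\mathcal A_{j,n}$ is determined by step $t_0$, so it has the same probability under $\mathcal I_d$. A union bound over at most $LT$ pairs $(j,n)$ proves the first claim. The regret bound follows by letting $x\uparrow\alpha_L(c,d)$. ∎

### D.2 Proof of Proposition 5.2

Let $k=\min\{1/2,1/(L-1)\}$, and let all means under $Q$ be zero. For each $j$, consider the Gaussian instance with $w_j=1-k$ and all other means equal to $-k$. The corresponding sum in Lemma B.2 is
$$V_j=N_{j,T}(1-k)^2+(T-N_{j,T})k^2.$$
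Some $j\ne i_{\rm out}$ always has $V_j\le k(1-k)T$. For $L=2$ this holds because $V_j=T/4$. For $L\ge3$, take the least pulled item other than $i_{\rm out}$, which has $N_{j,T}\le kT$. If $c>k(1-k)$, Lemma B.2 and a union bound give $1\le Le^{-\epsilon T}$ for all large $T$, a contradiction. ∎

### D.3 Proof of Proposition 5.4

Let $m_0=1-(L-1)x$, $v=1-2x/(m_0+x)$ and $\tau=x/v$. By Lemma B.1(b), $1/2\le v<1$, so $k=x+\tau\le3x\le1/L$. Evaluating (B.5) at this $v$ with $d=1$, and then using (B.4), gives
$$c\le\Psi_1(k,x)\le(m_0-\tau)(1-v)^2+x(1+v)^2=4h(m_0,x)-\tau(1-v)^2<4h(m_0,x).\qquad∎$$

## E Analysis of BoBW-lil'UCB: Proof of Proposition 3.1

**Step 1: Reliability forces a large radius.** On $\mathcal I_1$, the running mean of item $2$ stays above $-2$ forever with some probability $p_0>0$. Suppose this happens and the first reward of item $1$ is at most $-2-C(1)$. Then item $1$ is never pulled again and is not output. Hence
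$$e_T\ge p_0\Pr\big(\mathcal N(0,\sigma^2)\le-2-C(1)\big),$$
and $c$-reliability implies $C(1)^2\ge(c-o(1))T$.

**Step 2: A large radius forces exploration.** We have $nC(n)^2=C(1)^2+O(\log\log T)$ uniformly in $n\le T$. With probability $1-o(1)$, every empirical mean of $n\le T$ rewards is within $2\sigma\sqrt{\log T/n}$ of its expectation. On this event, the index of item $i$ after $n$ pulls is $w_i+(1+o(1))C(1)/\sqrt n$, uniformly in $i$ and $n$.

Fix $0<x<x_0$, and suppose that the suboptimal items receive at most $(L-1)xT$ pulls in total. Then one of them receives at most $xT$. When item $1$ is selected for the last time, the index of that item minus the index of item $1$ is at least
$$-1+\frac{C(1)}{\sqrt T}\Big(x^{-1/2}-(1-(L-1)x)^{-1/2}-o(1)\Big).$$
By Step 1 and the definition of $x_0$, this is positive for large $T$, a contradiction. So with probability $1-o(1)$ there are more than $(L-1)xT$ suboptimal pulls. Letting $x\uparrow x_0$ completes the proof. ∎
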